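\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemm}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{tr}}
\newcommand{\df}{\operatorname{df}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\wls}{w_{\rm LS}}
\newcommand{\EM}{\textup{(EM$_2$)}}

\title{A Sharp Criterion for Benign Overfitting of the\\ Maximum Margin Classifier under Two Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hashimoto, Volgushev and Zwiernik proved that the maximum margin classifier overfits benignly in two-class mixtures with label noise and heavy-tailed features. For $n$ isotropic observations their theorem needs more than two moments and a dimension of order at least $n^3$, or $n^2$ in the sub-Gaussian case. We obtain their test error bound with exactly two moments and a dimension of order $n$. We then remove all assumptions on the mean and the covariance. For any fixed positive noise level we give an explicit condition that is sufficient for benign overfitting, and also necessary whenever the underlying feature law is unbounded. In the benign regime the classifier is, to first order, a Gaussian vector with explicit mean and covariance. The proofs do not need every observation to be a support vector.
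\end{abstract}

\noindent\textbf{Keywords:} benign overfitting; heavy tails; label noise; maximum margin; universality.

\section{Introduction}

A classifier can fit every training label, including the corrupted ones, and still predict almost optimally. In linear regression this behavior, called benign overfitting, is characterized by the spectrum of the covariance matrix \citep{BLLT}. This paper gives a corresponding characterization for the maximum margin classifier in a two-class mixture. The features are $x=y\mu+z\in\R^p$, where $z$ has covariance $\Sigma$, and each of the $n$ training labels is flipped with probability $\eta$.

\smallskip
\textbf{Maximum margin classification of noisy mixtures: existing results.}
\citet{CL} and \citet{WT} treat label noise for weak signals, $\|\mu\|^2\lesssim\Tr(\Sigma)/n$, and nearly isotropic light-tailed features. \citet{CGB} treat anisotropic features without label noise. \citet{KGMMN} reach $p\gtrsim n$ for a strong signal, a small noise level, and isotropic Gaussian noise orthogonal to $\mu$.

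The closest work to ours is \citet{HVZ}, cited below as HVZ. With $\rho\asymp1/\Tr(\Sigma)$, they bound the test error in all signal regimes by
\begin{equation}\label{eq:hvz}
\eta+\frac{c\|\Sigma\|}{(1-2\eta)^2}\Big(\eta n\rho+\frac1{\|\mu\|^2}+\frac1{n\rho\|\mu\|^4}\Big).
\end{equation}
Their proof shows that the classifier equals the least squares interpolator, and this requires heavy over-parametrization. For $\Sigma=I_p$ and features with $r\in(2,4]$ moments, they need at least
\[
p\gtrsim\max\big\{n^{(r+4)/(2r-4)},\,n^{1+8/r}\big\}.
\]
They leave the case of exactly two moments open, and they ask for results that allow spiked covariances and come with matching lower bounds. \citet{TCFB} allow spikes, but they study least squares and ridge estimators, and under label noise their bound is one-sided. Table~\ref{tab} summarizes the results for the maximum margin classifier.

\begin{table}[ht]
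\centering\small
\caption{Assumptions for test error bounds on the maximum margin classifier with $\eta>0$.}\label{tab}
\begin{tabular}{lllll}
\toprule
 & Features & Covariance & Isotropic case & Signal\\
\midrule
\citet{CL} & sub-Gaussian & nearly isotropic & $p\gtrsim n^2\log n$ & weak\\
\citet{WT} & Gaussian & isotropic & $p\gtrsim n\log n$ & weak\\
\citet{KGMMN} & Gaussian & isotropic on $\mu^\perp$ & $p\gtrsim n$ & strong\\
HVZ & sub-Gaussian & no spikes & $p\gtrsim n^2$ & all\\
HVZ & $r>2$ moments & no spikes & $p\gtrsim n^3$ at best & all\\
This paper & two moments & arbitrary & $p\gtrsim n$ & all\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Overview of the contributions.}
We first show that the deterministic theorem behind \eqref{eq:hvz} remains true without its most restrictive hypotheses (Theorem~\ref{thm:det}). We also prove \eqref{eq:hvz} under two moments and the condition $\Tr(\Sigma)\ge Cn\|\Sigma\|$ (Theorem~\ref{thm:bound}).

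Our main result, Theorem~\ref{thm:main}, concerns arbitrary $\mu$ and $\Sigma$. Let $H=\Sigma+\tau I$, where $\tau$ solves $\Tr(\Sigma H^{-1})=n$. For fixed $\eta>0$, benign overfitting occurs if
\begin{equation}\label{eq:crit}
D:=\frac1n\Tr(\Sigma^2H^{-2})\to0
\qquad\text{and}\qquad
\frac{\mu^\top\Sigma H^{-2}\mu+D}{(\mu^\top H^{-1}\mu)^2}\to0 .
\end{equation}
For every unbounded feature law it occurs only in this case. To our knowledge this characterization is new even for Gaussian mixtures. It rests on a Gaussian approximation of the classifier itself (Theorem~\ref{thm:exp}), which also gives the exact limiting error at the isotropic threshold (Corollary~\ref{cor:iso}).

Section~\ref{sec:set} defines the models and Section~\ref{sec:main} states the results. Section~\ref{sec:geo} proves the geometric facts on which they rest. Appendices~\ref{app:M} and~\ref{app:EM} contain the remaining proofs, and Appendix~\ref{app:cmp} gives further comparisons with earlier work.

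\section{Setting and Notations}\label{sec:set}

The first model is that of HVZ. The second weakens the moment conditions of their model (EM).

\begin{description}
\item[(M)] We observe $n$ independent copies $(x_i,\tilde y_i)$ of $(x,\tilde y)=(y\mu+z,\,sy)$. The vector $\mu\in\R^p\setminus\{0\}$ is deterministic. The variables $y,s,z$ are independent, $y$ is a uniform sign, and $s$ is a sign with $\P(s=-1)=\eta\in[0,1/2)$.
\item[(EM$_2$)] In addition $z=gW\xi$, where $W\in\R^{p\times p}$ is deterministic and $\Sigma:=WW^\top\ne0$. The scalar $g>0$ is independent of $\xi$, with $\E g^2=1$ and $\kappa:=\E g^{-2}<\infty$. The entries of $\xi$ are independent with mean zero and variance one, and
\begin{equation}\label{eq:omega}
\E\big[\xi_j^2\1\{|\xi_j|>t\}\big]\le\omega(t)\quad\text{for all }j\text{ and }t>0,\qquad\text{where }\omega(t)\to0\text{ as }t\to\infty .
\end{equation}
\end{description}

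Any i.i.d.\ standardized entries satisfy \eqref{eq:omega}. So do entries with $\E|\xi_j|^r\le K$ for some $r>2$, with $\omega(t)=Kt^{2-r}$.

Put $\bar x_i=\tilde y_ix_i$ and $\theta=1-2\eta$. For linearly separable data, the maximum margin classifier is
\[
\hat w=\arg\min\big\{\|w\|^2:\ \ip w{\bar x_i}\ge1\text{ for all }i\big\}.
\]
Its direction is the limit of gradient descent on the logistic loss with a small step size \citep{Soudry}. We write $\wls$ for the vector of least norm with $\ip w{\bar x_i}=1$ for all $i$.

Let $\Risk(w)$ be the probability that $\operatorname{sgn}\ip wx\ne\tilde y$ on a new observation, with ties broken by a fair coin. Conditioning on $s$ and $y$ shows that $\Risk(w)\ge1/2$ if $\ip w\mu\le0$. If $\ip w\mu>0$, it gives
\begin{equation}\label{eq:risk}
\frac\theta2\,\P\big(|\ip wz|>\ip w\mu\big)\le\Risk(w)-\eta\le\frac\theta2\,\P\big(|\ip wz|\ge\ip w\mu\big)\le\frac\theta2\,\frac{\E\ip wz^2}{\ip w\mu^2}.
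\end{equation}
We therefore study
\[
\hat a=\ip{\hat w}\mu\qquad\text{and}\qquad\hat\zeta=\|\hat w\|_\Sigma/\hat a ,
\]
and set $\hat\zeta=\infty$ if the data are not separable or $\hat a\le0$.

In asymptotic statements $n\to\infty$, while $\eta$, $\omega$ and the law of $g$ are fixed. The dimension $p$, the parameters $\mu,W$ and the laws of the $\xi_j$ may depend on $n$ in any way. \emph{Benign overfitting} means that the data are separable with probability tending to one and that $\Risk(\hat w)\to\eta$ in probability.

\smallskip
\noindent\textbf{Notations.} We write $\|u\|_A^2=u^\top Au$. The spectral norm, Frobenius norm and pseudo-inverse of $A$ are $\|A\|$, $\|A\|_F$ and $A^+$. The standard normal distribution function is $\Phi$. Positive constants $c,C$ do not depend on $n$ and may change from line to line. The abbreviation w.h.p.\ means with probability tending to one, and $o_P(b)$ means $b\cdot o_P(1)$.

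\section{Main Results}\label{sec:main}

\subsection{Test error bounds under linear over-parametrization}

We begin with model (M). Suppose that all $z_i\ne0$, and let $\check Z$ be the matrix with rows $z_i/\|z_i\|$. Define
\[
N=\sum_{i=1}^n\|z_i\|^{-2},\qquad\hat\eta=\frac1N\sum_{i:\,s_i=-1}\|z_i\|^{-2},\qquad\hat\theta=1-2\hat\eta .
\]

\begin{thm}\label{thm:det}
In model \textup{(M)}, suppose that $\hat\theta>0$ and
\begin{equation}\label{eq:detcond}
\|\check Z\check Z^\top-I_n\|\le\frac{\hat\theta}6,\qquad
\|\check Z\mu\|^2\le\frac{\hat\theta}{12}\|\mu\|^2,\qquad
\|\check Z\mu\|\le\frac{\hat\theta}{12}\sqrt N\|\mu\|^2 .
\end{equation}
Then the data are separable and
\[
\Risk(\hat w)\le\eta+\frac{24\,\|\E zz^\top\|}{\hat\theta^2}\Big(8\hat\eta N+\frac1{\|\mu\|^2}+\frac1{N\|\mu\|^4}\Big).
\]
\end{thm}

This theorem contains Theorem~3.5 of HVZ, as we verify in Appendix~\ref{app:cmp}. Their hypotheses force $\|\check Z\check Z^\top-I_n\|\lesssim\eta/\sqrt n$, whereas \eqref{eq:detcond} asks only for a small constant. Their conditions on $\max_i\|z_i\|$ and $\|\check Z\mu\|_\infty$ are not needed. The next result does not rely on near orthogonality in the spectral norm at all.

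\begin{thm}\label{thm:bound}
Consider model \EM{} with $\eta\in[0,1/2)$, and let $\rho=\kappa/\Tr(\Sigma)$. For every $\delta>0$ there is a constant $C$, depending only on $\delta,\eta,\omega$ and the law of $g$, with the following property. If $n\ge C$ and $\Tr(\Sigma)\ge Cn\|\Sigma\|$, then with probability at least $1-\delta$ the data are separable and
\[
\Risk(\hat w)\le\eta+\frac{3\|\Sigma\|}{1-2\eta}\Big(\eta n\rho+\frac1{\|\mu\|^2}+\frac1{n\rho\|\mu\|^4}\Big).
\]
\end{thm}

There is no condition on $\mu$, and one statement covers the noiseless and the noisy case.

\subsection{Benign overfitting for an arbitrary covariance}

If $\operatorname{rank}\Sigma>n$, let $\tau>0$ be the unique solution of $\Tr\big(\Sigma(\Sigma+\tau I)^{-1}\big)=n$. This is the effective regularization known from ridgeless regression; see \citet{CM}. Define
\[
H=\Sigma+\tau I,\qquad Q=\Sigma H^{-1},\qquad D=\tfrac1n\Tr(Q^2),\qquad S=\mu^\top H^{-1}\mu,\qquad B=\|H^{-1}\mu\|_\Sigma^2 ,
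\]
and
\begin{equation}\label{eq:zeta}
\zeta_*^2=\frac B{S^2}+\frac D{\kappa S^2}+\frac{4\eta(1-\eta)}{(1-2\eta)^2}\,\kappa D\Big(1+\frac1{\kappa S}\Big)^2,
\qquad
\sigma^2=D+\frac B{(1+S)^2}.
\end{equation}
If $\operatorname{rank}\Sigma\le n$, put $D=\sigma=1$ and $\zeta_*=\infty$. For $\eta>0$, condition \eqref{eq:crit} is equivalent to $\zeta_*\to0$.

\begin{thm}\label{thm:main}
Consider model \EM{} with $\eta\in(0,1/2)$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\zeta_*\to0$, then $\hat\zeta=O_P(\zeta_*)$ and $\Risk(\hat w)=\eta+O_P(\zeta_*^2)$, so benign overfitting occurs. If moreover $\|Q\|^2=o(\Tr Q^2)$, then $\hat\zeta/\zeta_*\to1$ in probability.
\item If $\liminf\zeta_*>0$, then $1/\hat\zeta=O_P(1)$.
\item Suppose that the $\xi_j$ have a common law that does not depend on $n$, and that $g\xi_1$ is unbounded. Then benign overfitting occurs if and only if \eqref{eq:crit} holds.
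\end{enumerate}
\end{thm}

Unboundedness is used only to turn (ii) into a lower bound on the error. With bounded features, a vector $w$ can attain $\Risk(w)=\eta$ at a fixed positive value of $\|w\|_\Sigma/\ip w\mu$. For Gaussian $z$ we have $\Risk(\hat w)-\eta=\theta\,\Phi(-1/\hat\zeta)$, so the second part of (i) identifies the constant in the exponent:
\[
\log\big(\Risk(\hat w)-\eta\big)=-\frac{1+o_P(1)}{2\zeta_*^2}.
\]

As an example, let $\Sigma=\operatorname{diag}(\lambda I_k,I_{p-k})$ with $\lambda\ge1$ and $k\ll n\ll p$, and let $\mu$ be orthogonal to the $k$ spikes. Then $\tau\sim p/n$, and \eqref{eq:crit} becomes
\[
\|\mu\|^4\gg\frac pn+\frac kn\min\Big\{\lambda,\frac pn\Big\}^2 .
\]
Thus the cost of the spikes stops growing at $\lambda\asymp p/n$, and they may be arbitrarily large.

Theorem~\ref{thm:main} is derived from an approximation of the whole vector $\hat w$. Let
\[
a_*=\frac{\theta\kappa S}{1+\kappa S},\qquad\ell=1-2\theta a_*+a_*^2,\qquad J=(H+\kappa\mu\mu^\top)^{-1}.
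\]

\begin{thm}\label{thm:exp}
Consider model \EM. Suppose that $\sigma\to0$, and that either $\eta>0$ or $S=O(1)$. Then the data are separable w.h.p. On an extension of the probability space there is $\gamma\sim\mathcal N(0,I_p)$ such that
\begin{equation}\label{eq:exp}
\|\hat w-w_*\|_\Sigma=o_P(\sigma),\qquad\text{where}\quad w_*=J\Big(\theta\kappa\mu+\sqrt{\kappa\ell/n}\;W\gamma\Big).
\end{equation}
Moreover $a_*\zeta_*\asymp\sigma$, and
\begin{equation}\label{eq:norms}
\hat a=a_*\big(1+o_P(1)\big)+o_P(\sigma),\qquad
\|\hat w\|_\Sigma=a_*\zeta_*\big(1+o_P(1)\big)+O_P\big(\|Q\|/\sqrt n\big).
\end{equation}
\end{thm}

The law of $w_*$ does not involve the law of $\xi$, and it involves $g$ only through $\kappa$. In the isotropic case we obtain the limiting error, and unboundedness is no longer needed.

\begin{cor}\label{cor:iso}
Consider model \EM{} with $W=I_p$.
\begin{enumerate}[label=\textup{(\roman*)}]
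\item If $\eta\in[0,1/2)$, $p/n\to\infty$ and $n\|\mu\|^4/p\to\lambda\in[0,\infty]$, then in probability
\[
\Risk(\hat w)\to\eta+(1-2\eta)\,\E\,\Phi\big(-(1-2\eta)\sqrt{\kappa\lambda}/g\big).
\]
\item If $\eta>0$, benign overfitting occurs if and only if $p/n\to\infty$ and $n\|\mu\|^4/p\to\infty$.
\end{enumerate}
\end{cor}

Neither the variance of $\xi_j$ nor the negative moment of $g$ can be dispensed with.

\begin{prop}\label{prop:mom}
Let $\eta>0$ and $W=I_p$, and change \EM{} in one of two ways:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $g\equiv1$, and the $\xi_j$ are i.i.d.\ with any fixed symmetric law of infinite variance;
\item $\E g^{-2}=\infty$.
\end{enumerate}
In each case benign overfitting fails along some sequence with $p/n\to\infty$ and $n\|\mu\|^4/p\to\infty$.
\end{prop}

\subsection{Proof Sketch of Theorem~\ref{thm:main} and Theorem~\ref{thm:exp}}

Two moments give no useful upper bound on the largest singular value of the data matrix. They do give lower bounds on quadratic forms in the data (Lemma~\ref{lem:lower}), and these are the only uniform estimates that we use. Together with second moment computations, they yield an expansion of $\wls$ (Lemma~\ref{lem:ls}).

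The next step is to pass from $\wls$ to $\hat w$. The two are equal only when every observation lies on the margin, and for isotropic Gaussian features without signal this requires $p\gtrsim n\log n$ \citep{ASH}. We bound the amounts by which the observations exceed the margin instead (Lemma~\ref{lem:slack}). This shows that $\hat w-\wls$ is negligible relative to $\sigma$.

For necessity we must also treat models in which $\sigma$ does not tend to zero, where no expansion is available. We deform such a model continuously into one in which $\sigma$ tends to zero very slowly. The deformation can only decrease $\|\hat w\|_\Sigma$ (Lemma~\ref{lem:flat}), so Theorem~\ref{thm:exp} gives a lower bound for the original model.

\section{Geometry behind the Criterion}\label{sec:geo}

\subsection{Observations beyond the margin}

Deleting an observation that lies strictly beyond the margin does not change $\hat w$. Such an observation therefore behaves like a test point. This fact underlies the classical leave-one-out error bounds \citep{VC}. We use it to control the slacks $\nu_i=\ip{\hat w}{\bar x_i}-1\ge0$. In model \EM{} define
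\[
\phi(w)=\E\big[g^{-2}\big(\ip w{\tilde yx}-1\big)_+^2\big].
\]

\begin{lemm}\label{lem:slack}
There is a random variable $\Theta\ge0$ with $\E\Theta\le1$ such that, almost surely on the event that the data are separable, $\sum_i\nu_i^2/g_i^2\le n\,\Theta\,\phi(\hat w)$.
\end{lemm}

\begin{proof}
Let $\hat w^{(i)}$ be the classifier computed without observation $i$, and set it to $0$ if it does not exist. Put
\[
\Theta_i=g_i^{-2}\big(\ip{\hat w^{(i)}}{\bar x_i}-1\big)_+^2\big/\phi(\hat w^{(i)}),\qquad 0/0=0 .
\]
Since $\hat w^{(i)}$ is independent of observation $i$, the numerator vanishes almost surely when the denominator does, and $\E\Theta_i\le1$. If $\nu_i>0$, then $\hat w$ is a local, hence global, minimizer of the convex problem without constraint $i$. So $\hat w=\hat w^{(i)}$. In all cases $\nu_i^2/g_i^2\le\Theta_i\phi(\hat w)$. Take $\Theta=n^{-1}\sum_i\Theta_i$.
\end{proof}

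\subsection{Flipped labels and flattening of the spectrum}

Let $K=\sum_{s_i=-1}g_i^{-2}$ and, when $K>0$, let $\bar z=K^{-1}\sum_{s_i=-1}g_i^{-2}\tilde y_iz_i$. A flipped observation has $\bar x_i=-\mu+\tilde y_iz_i$. Averaging over these observations shows that every separating vector $w$ satisfies the inequality in
\begin{equation}\label{eq:flip}
\ip w\mu\le\ip w{\bar z},\qquad\qquad\E\big[\bar z\bar z^\top\mid(g_i,y_i,s_i)_{i\le n}\big]=\Sigma/K .
\end{equation}
\citet{KGMMN} use the flipped observations in a similar way. By itself \eqref{eq:flip} detects only the rank of $\Sigma$. To detect $D$ we also use the minimality of $\|\hat w\|$.

For $t>0$ let $R_t=t^{1/2}(\Sigma+tI)^{-1/2}$. The \emph{flattened data} $(R_tx_i,\tilde y_i)$ follow model \EM{} with parameters $R_t\mu$ and $R_tW$, and with covariance $\Sigma_t=t\Sigma(\Sigma+tI)^{-1}$. They are separable exactly when the original data are. Let $\hat w_t$ be their maximum margin classifier.

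\begin{lemm}\label{lem:flat}
For separable data and all $t>0$, we have $\|\hat w\|\le\|\hat w_t\|$ and $\|\hat w\|_\Sigma\ge\|\hat w_t\|_{\Sigma_t}$.
\end{lemm}

\begin{proof}
This is the usual monotonicity along a regularization path. The vector $w=R_t\hat w_t$ minimizes $\|R_t^{-1}w\|^2=\|w\|^2+\|w\|_\Sigma^2/t$ under the original constraints. Hence $\|\hat w\|\le\|w\|\le\|\hat w_t\|$, and
\[
\|w\|^2+\|w\|_\Sigma^2/t\le\|\hat w\|^2+\|\hat w\|_\Sigma^2/t .
\]
Therefore $\|\hat w_t\|_{\Sigma_t}=\|w\|_\Sigma\le\|\hat w\|_\Sigma$.
\end{proof}

\section{Discussion and future directions}

At a fixed positive noise level, the condition for benign overfitting depends on $\mu$ and $\Sigma$ only through $D$, $S$ and $B$. It is the same for all unbounded feature laws covered by Theorem~\ref{thm:main}(iii).

Several questions remain. The constant $C$ in Theorem~\ref{thm:bound} comes from a limiting argument and is not explicit, whereas HVZ track its dependence on $\eta$ and $\delta$. We do not characterize the noiseless model with spikes and $S\to\infty$, where our comparison of $\hat w$ with $\wls$ breaks down. Our target is the error $\eta$, so we do not address convergence to a Bayes risk that stays above $\eta$. Finally, Proposition~\ref{prop:mom} shows that the threshold changes under infinite variance, but it does not locate the new one.

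\appendix

\section{Proof of Theorem~\ref{thm:det} in model (M)}\label{app:M}

Rescale the data so that $N=1$, and put $m=\|\mu\|^2$. Let $U$ have rows $\tilde y_iz_i/\|z_i\|$, and let $U_0=U(I-\mu\mu^\top/m)$. By \eqref{eq:detcond}, $U_0U_0^\top=I+E$ with $\|E\|\le\hat\theta/6+\hat\theta/12=\hat\theta/4$.

Write $w=a\mu/m+w_0$ with $w_0\perp\mu$. After dividing constraint $i$ by $\|z_i\|$, the constraints read $U_0w_0\ge k_0-ak_1$, where
\[
(k_0)_i=1/\|z_i\|,\qquad(k_1)_i=s_i/\|z_i\|+(U\mu)_i/m .
\]
Again by \eqref{eq:detcond},
\[
\|k_0\|=1,\qquad\|k_1\|\le\tfrac{13}{12},\qquad\ip{k_0}{k_1}\ge\tfrac{11}{12}\hat\theta,\qquad\|k_0-k_1\|^2\le8\hat\eta+\tfrac1{6m}.
\]
Since $U_0$ has full row rank, the constraints are feasible for every $a$. Let $F(a)$ be the least value of $\|w_0\|^2$. Then $\hat a$ minimizes $a^2/m+F(a)$, and the minimum is $\|\hat w\|^2$. Solving the constraints with equality gives $F(a)\le\frac43\|k_0-ak_1\|^2$. The choices $a=0$ and $a=1$ yield
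\begin{equation}\label{eq:detnorm}
\|\hat w\|^2\le\min\Big\{\frac43,\ \frac{11}{9m}+\frac{32}3\hat\eta\Big\}.
\end{equation}

By duality, $F(a)=\max_{\beta\ge0}\{2\ip\beta{k_0-ak_1}-\beta^\top(I+E)\beta\}$. The maximizer $\beta$ is unique, so $F$ is convex and differentiable with $F'(a)=-2\ip\beta{k_1}$. The optimality conditions say that $\beta=(k_0-ak_1-E\beta)_+$. Since $k_0\ge0$ and the positive part is a contraction,
\[
\|\beta-k_0\|\le\tfrac{13}{12}|a|+\tfrac{\hat\theta}4\big(1+\|\beta-k_0\|\big),\qquad\text{so}\qquad\|\beta-k_0\|\le\tfrac{13}9|a|+\tfrac{\hat\theta}3 .
\]
Therefore $\ip\beta{k_1}\ge\hat\theta/2-2|a|$. The convex function $a^2/m+F(a)$ thus has a negative derivative for $0\le a<\hat\theta m/(2+4m)$, and so $\hat a\ge\hat\theta\min\{m,1\}/6$. Combining this with \eqref{eq:detnorm}, separately for $m\le1$ and $m>1$, we get
\[
\frac{\|\hat w\|^2}{\hat a^2}\le\frac{48}{\hat\theta^2}\Big(8\hat\eta+\frac1m+\frac1{m^2}\Big).
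\]
Undo the rescaling and apply \eqref{eq:risk}.\qed

\section{Proofs for model (EM$_2$)}\label{app:EM}

When $\operatorname{rank}\Sigma>n$, the relations $\Tr Q=n$ and $0\preceq Q\preceq I$ give
\begin{equation}\label{eq:basic}
D\le\|Q\|\le\min\{1,\sqrt{nD}\},\qquad B\le\|Q\|S .
\end{equation}
The equation for $\tau$ gives $\Tr(\Sigma)/(\|\Sigma\|+\tau)\le n\le\Tr(\Sigma)/\tau$. Hence
\begin{equation}\label{eq:tau}
\frac{\Tr\Sigma}n-\|\Sigma\|\le\tau\le\frac{\Tr\Sigma}n,\qquad\sigma^2\le2\|Q\|\le\frac{2n\|\Sigma\|}{\Tr\Sigma}.
\end{equation}

Multiplying all features by $\tau^{-1/2}$ changes none of $Q,D,S,B,\hat a,\|\hat w\|_\Sigma$, and it preserves \eqref{eq:exp}. \emph{In Sections~\ref{sec:low}--\ref{sec:pexp} we therefore assume that $\tau=1$, so that $H=\Sigma+I$. We also assume there that $D\to0$.}

Let $\Xi$ be the $n\times p$ matrix whose rows are the $n$ copies of $\xi$. Let $V=\Xi W^\top$ have rows $v_i$, so that $z_i=g_iv_i$, and let $V_{-i}$ be $V$ without row $i$. Put $\|w\|_*^2=\E\ip wx^2=\|w\|_\Sigma^2+\ip w\mu^2$.

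\subsection{Consequences of the moment condition}

The following facts are standard; compare \citet{Yaskov} for (ii).

\begin{lemm}\label{lem:ui}
The following hold uniformly over all dimensions, all vectors $\xi$ as in \EM, all $A\succeq0$ with $\Tr A=1$, and all unit vectors $u$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The variables $\xi^\top A\xi$, and in particular $\ip u\xi^2$, are uniformly integrable.
\item $\E|\xi^\top A\xi-1|\to0$ as $\|A\|_F\to0$.
\item The quadratic Wasserstein distance between $\ip u\xi$ and $\mathcal N(0,1)$ tends to $0$ as $\|u\|_\infty\to0$.
\end{enumerate}
\end{lemm}

\begin{proof}
(i) Let $\xi_j'$ be $\xi_j\1\{|\xi_j|\le t\}$ minus its mean. Then $\E\|\xi-\xi'\|_A^2\le\omega(t)$ and $\E\ip u{\xi'}^4\le48t^4$. Diagonalizing $A$ and using Jensen's inequality gives $\E\|\xi'\|_A^4\le48t^4$. Hence $\E[\xi^\top A\xi\,\1_F]\le2\omega(t)+14t^2\P(F)^{1/2}$ for every event $F$.

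(ii) The off-diagonal part has variance at most $2\|A\|_F^2$. Truncating the diagonal part at $|\xi_j|\le t$ gives $\E|\xi^\top A\xi-1|\le(\sqrt2+t)\|A\|_F+2\omega(t)$.

(iii) The Lindeberg sum at level $\eps$ is at most $\omega(\eps/\|u\|_\infty)$. Convergence in law with equal second moments implies convergence in the Wasserstein distance.
\end{proof}

By (i), the variables $\ip wx^2/\|w\|_*^2$ are uniformly integrable, and they have mean one. So there is $c_1>0$ such that
\begin{equation}\label{eq:sb}
\P\big(|\ip wx|\ge\|w\|_*/2\big)\ge c_1\qquad\text{for all }w .
\end{equation}
The same argument gives \eqref{eq:sb} for $z$ and for $v_1$, with $\|w\|_\Sigma$ in place of $\|w\|_*$.

\subsection{Lower bounds on the data matrix}\label{sec:low}

Call $V'\in\{V,V_{-1},\dots,V_{-n}\}$ \emph{regular} if
\[
V'V'^\top\succeq(n/C_0)I\qquad\text{and}\qquad H\preceq C_0\big(I+V'^\top V'/n\big).
\]
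Let $\mathcal E$ be the event that all these matrices are regular. If $V'$ is regular and $P'=I-V'^+V'$ is the projection onto its kernel, then
\begin{equation}\label{eq:reg}
\|(V'V'^\top)^{-1}\|\le C/n,\qquad\|H^{1/2}P'\|\le C,\qquad\|H^{1/2}V'^+\|\le C/\sqrt n .
\end{equation}

\begin{lemm}\label{lem:lower}
For suitable constants $c,C,C_0$, the following hold w.h.p.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Every $w$ with $\|w\|_*>C\|w\|$ satisfies $|\ip w{x_i}|\ge\|w\|_*/4$ for at least $cn$ indices $i$.
\item The event $\mathcal E$ occurs.
\end{enumerate}
\end{lemm}

Part (i) uses the small-ball method of \citet{KM}. In (ii), the idea of replacing the spectral norm by the Frobenius norm comes from \citet{Liv}.

\begin{proof}
(i) Let $\psi(t)=\min\{1,(4|t|-1)_+\}$ and $\mathcal W=\{w:\|w\|_*=1,\ \|w\|\le\eps\}$. By \eqref{eq:sb}, $\E\psi(\ip wx)\ge c_1$ on $\mathcal W$. For independent uniform signs $\epsilon_i$ put $m=n^{-1}\sum_i\epsilon_iz_i$. Since $m=\Sigma H^{-1}m+H^{-1}m$, every $w\in\mathcal W$ satisfies
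\[
\frac1n\sum_i\epsilon_i\ip w{x_i}\le\Big|\frac1n\sum_i\epsilon_iy_i\Big|+\|H^{-1}m\|_\Sigma+\eps\|H^{-1}m\| .
\]
The right side has mean at most $n^{-1/2}+\sqrt D+\eps$. Symmetrization and contraction give
\[
\E\sup_{w\in\mathcal W}\Big(\E\psi(\ip wx)-\frac1n\sum_i\psi(\ip w{x_i})\Big)\le8\big(n^{-1/2}+\sqrt D+\eps\big).
\]
By the bounded differences inequality, the supremum is within $o_P(1)$ of its mean. Take $\eps=c_1/32$. Then w.h.p.\ $\sum_i\psi(\ip w{x_i})\ge c_1n/2$ on $\mathcal W$, which proves (i).

(ii) The same argument applies to the $v_i$. It shows that w.h.p., for every $V'$ and $w$, either $\|w\|_\Sigma\le C\|w\|$ or $\|V'w\|^2\ge(cn-1)\|w\|_\Sigma^2/16$. This is the second regularity condition. It suffices to prove the first condition for $V$, because it passes to principal submatrices of $VV^\top$.

Let $\Pi$ be the spectral projection of $Q$ for the interval $[0,2D]$, and let $L=\Pi H^{-1/2}W$. Then $LL^\top=\Pi Q$. The eigenvalues of $Q$ above $2D$ sum to at most $\Tr(Q^2)/(2D)=n/2$. Hence
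\[
\|L\|^2\le2D,\qquad n/2\le\|L\|_F^2\le n .
\]
Put $T=L\Xi^\top$. Then $\|V^\top u\|\ge\|Tu\|$ for all $u\in\R^n$.

\emph{A fixed direction.} Let $u\in\R^n$ be a unit vector, let $Y=\Xi^\top u$, and let $Y'$ be an independent copy of $Y$. The variables $Y_j-Y_j'$ are independent and symmetric with variance $2$. By Lemma~\ref{lem:ui}(i), there are constants with $\P(1\le|Y_j-Y_j'|\le C_2)\ge c_2$. Let $\mathcal J$ be the set of $j$ for which this event occurs, and let $L_j$ be the columns of $L$. Since $\|L_j\|^2\le2D$, Chernoff's bound gives $\sum_{j\in\mathcal J}\|L_j\|^2\ge c_2n/4$ outside an event of probability $e^{-cn/D}$.

We use Corollary~2.4 of \citet{RV}: for a fixed matrix $G$, a fixed vector $b$ and a vector $\epsilon$ of independent uniform signs,
\[
\P\big(\|G\epsilon-b\|<\|G\|_F/2\big)\le2\exp\big(-c\|G\|_F^2/\|G\|^2\big).
\]
Condition on all $|Y_j-Y_j'|$ and on the signs outside $\mathcal J$. Let $G$ have the columns $|Y_j-Y_j'|L_j$ for $j\in\mathcal J$, so that $\|G\|^2\le2C_2^2D$. We obtain $\P(\|L(Y-Y')\|<\sqrt{c_2n}/4)\le3e^{-cn/D}$. Since $\P(\|LY\|<t)^2\le\P(\|L(Y-Y')\|<2t)$, there is $c_3\in(0,1)$ with
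\begin{equation}\label{eq:point}
\P\big(\|Tu\|<c_3\sqrt n\|u\|\big)\le2e^{-c_3n/D}\qquad\text{for every }u\in\R^n .
\end{equation}

\emph{All directions.} By Lemma~\ref{lem:ui}(ii), $\|T\|_F^2\le2n^2$ w.h.p. Suppose that this holds and that $\|Tu_0\|\le\eps\sqrt n$ for some unit vector $u_0$, where now $\eps=c_3/7$. If $h$ is uniform on the centered ball of radius $\eps$ in $\R^n$, then $\E_h\|Th\|^2\le2\eps^2n$. So at least half of the points $u=u_0+h$ satisfy $\|Tu\|\le3\eps\sqrt n<c_3\sqrt n\|u\|$. These points fill at least a fraction $\frac12(\eps/2)^n$ of the centered ball of radius $2$. By \eqref{eq:point}, Fubini's theorem and Markov's inequality, this has probability at most $4(2/\eps)^ne^{-c_3n/D}$. The bound tends to zero because $D\to0$.
\end{proof}

\subsection{Approximating the projection and the pseudo-inverse}

\begin{lemm}\label{lem:key}
There is a sequence $\eps_n\to0$ such that, for each $V'$ and each deterministic $u\in\R^p$,
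\begin{align*}
\E'\|P'Hu-u\|_\Sigma^2&\le\eps_n\|u\|_\Sigma^2,\\
\E'\big\|(V'^+)^\top Hu-V'u/n\big\|^2&\le\eps_n\|u\|_\Sigma^2/n,\\
\E'\big|\,\|P'Hu\|^2-\|u\|_H^2\big|&\le\eps_n\|u\|_H^2 .
\end{align*}
Here $\E'$ denotes the expectation after multiplication by $\1\{V'\text{ is regular}\}$.
\end{lemm}

\begin{proof}
If $\|u\|_\Sigma=0$, then $Hu=u$ and $V'u=0$, and all three left sides vanish. So let $\|u\|_\Sigma=1$. All limits below are uniform in $u$.

Put $\chi_i=v_i^\top H^{-1}v_i/n$. The matrix $W^\top H^{-1}W/n$ has trace $1$ and squared Frobenius norm $D/n$. By Lemma~\ref{lem:ui}(ii) there is $\delta_n\to0$ with $\P(|\chi_i-1|>\delta_n)\to0$. Choose $t_n\to\infty$ with $t_n^2(D+1/n)\to0$. For the rows of $V'$ define
\[
r_i=\ip u{v_i}\,\1\big\{|\ip u{v_i}|\le t_n,\ |\chi_i-1|\le\delta_n\big\},\qquad r_i'=\ip u{v_i}-r_i .
\]
By Lemma~\ref{lem:ui}(i), $\E r_i'^2\to0$. Let
\[
e=V'^\top r/n-\Sigma u,\qquad e^{(i)}=e-r_iv_i/n,\qquad\tilde u=u-H^{-1}e .
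\]

We have $\E[r_iv_i]=\Sigma u-\E[r_i'v_i]$. The Cauchy--Schwarz inequality and $\|Q\|\le1$ give
\[
\|H^{-1}\E[r_i'v_i]\|_\Sigma=\sup_{\|h\|=1}\E\big[r_i'\ip{H^{-1}\Sigma^{1/2}h}{v_i}\big]\le(\E r_i'^2)^{1/2},
\]
and $\|H^{-1}\Sigma u\|_\Sigma\le1$. Also $\E\|H^{-1}v_i\|_\Sigma^2=nD$. Separating mean and variance, we get
\begin{equation}\label{eq:e}
\E\|H^{-1}e\|_\Sigma^2\le\big(2/n+(\E r_i'^2)^{1/2}\big)^2+t_n^2D\to0 .
\end{equation}
The same bound holds for $e^{(i)}$, which is independent of $v_i$. Next,
\[
\ip{\tilde u}{v_i}=r_i'+r_i(1-\chi_i)-\ip{H^{-1}e^{(i)}}{v_i},
\]
and each of the three terms tends to zero in $L^2$. Hence
\begin{equation}\label{eq:Vu}
\E\|V'\tilde u\|^2=o(n).
\end{equation}

Because $H=\Sigma+I$, we have the identity $Hu=V'^\top r/n+\tilde u-\Sigma H^{-1}e$. If $V'$ is regular, applying $P'$ and $(V'^+)^\top$ to it gives
\begin{align*}
P'Hu-\tilde u&=-V'^+V'\tilde u-P'\Sigma H^{-1}e,\\
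(V'^+)^\top Hu-V'u/n&=-r'/n+(V'V'^\top)^{-1}V'\tilde u-(V'^+)^\top\Sigma H^{-1}e .
\end{align*}
Now use \eqref{eq:reg}, \eqref{eq:e} and \eqref{eq:Vu}. The second line proves the second claim. The first line gives $\E'\|P'Hu-\tilde u\|_H^2\to0$, which together with \eqref{eq:e} proves the first claim. Finally,
\[
\|P'Hu\|^2=\ip{Hu}{P'Hu}=\|u\|_H^2-\ip ue+\ip{Hu}{P'Hu-\tilde u}.
\]
The variable $\ip ue=n^{-1}\sum_ir_i^2-1$ has mean $o(1)$ and variance at most $t_n^2/n$. The last term is at most $\|u\|_H\|P'Hu-\tilde u\|_H$ in absolute value. Since $\|u\|_H\ge1$, the third claim follows.
\end{proof}

Let $A=VV^\top$. Let $P$ and $P_i$ be the projections onto the kernels of $V$ and $V_{-i}$, and put $d_i=\|P_iv_i\|$. On $\mathcal E$, block inversion gives
\[
A^{-1}=\operatorname{diag}(d_i^{-2})+\Omega ,
\]
where $\Omega$ has zero diagonal and the other entries of its $i$th column form the vector $-d_i^{-2}(V_{-i}^+)^\top v_i$. The $i$th column of $V^+$ is $d_i^{-2}P_iv_i$. Also $n/d_i^2\le C_0$ on $\mathcal E$.

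\begin{lemm}\label{lem:equiv}
The following estimates hold.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\sum_i|d_i^{-2}-n^{-1}|=o_P(1)$ and $\|\Omega\|_F^2=O_P(D/n)$.
\item $\|\Sigma^{1/2}(V^+-H^{-1}V^\top/n)\|_F^2=o_P(D)$, and hence $\|\Sigma^{1/2}V^+\|_F^2=O_P(D)$.
\item $\|P\mu-H^{-1}\mu\|_\Sigma^2=o_P(B)$ and $\|P\mu\|^2=S(1+o_P(1))$.
\item $\|(V^+)^\top\mu-VH^{-1}\mu/n\|^2=o_P(B/n)$, and hence $\|(V^+)^\top\mu\|^2=O_P(B/n)$.
\end{enumerate}
\end{lemm}

\begin{proof}
Parts (c) and (d) are Lemma~\ref{lem:key} with $V'=V$ and $u=H^{-1}\mu$. For the rest, condition on $v_i$ and apply that lemma with $V'=V_{-i}$ and $u=H^{-1}v_i$. Note that $\|u\|_H^2=n\chi_i$ and $\E\|u\|_\Sigma^2=nD$.

The third bound of the lemma shows that $d_i^2/n\to1$ in probability. As $n/d_i^2$ is bounded on $\mathcal E$, we get $\E[\1_{\mathcal E}|n/d_i^2-1|]\to0$. The second bound gives $\E[\1_{\mathcal E}\|(V_{-i}^+)^\top v_i\|^2]\le CD$. These expectations do not depend on $i$, and summing over $i$ proves (a).

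For (b), on $\mathcal E$ we have
\[
n\big\|d_i^{-2}P_iv_i-H^{-1}v_i/n\big\|_\Sigma\le C_0\|P_iv_i-H^{-1}v_i\|_\Sigma+|n/d_i^2-1|\,\|H^{-1}v_i\|_\Sigma .
\]
Both terms have second moment $o(nD)$ on $\mathcal E$. For the first term this is Lemma~\ref{lem:key}. For the second it holds because $\|H^{-1}v_i\|_\Sigma^2/(nD)$ is uniformly integrable by Lemma~\ref{lem:ui}(i). Summing over $i$ proves (b).
\end{proof}

\subsection{The least squares interpolator}

Put $f_i=y_i/g_i$ and $\tilde f_i=\tilde y_i/g_i$. The pairs $(f_i,\tilde f_i)$ are i.i.d., centered and independent of $V$. They satisfy $\E f_i^2=\E\tilde f_i^2=\kappa$ and $\E f_i\tilde f_i=\theta\kappa$. Let
\[
f_*=\tilde f-a_*f,\qquad m=V^\top f_*/n,\qquad\text{so that}\quad\E mm^\top=\kappa\ell\,\Sigma/n .
\]

\begin{lemm}\label{lem:ls}
W.h.p.\ $\wls$ exists, and so the data are separable. With $a=\ip\wls\mu$, we have:
\begin{enumerate}[label=\textup{(\roman*)}]
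\item $a=a_*(1+o_P(1))+o_P(\sigma)$.
\item $\|\wls-J(\theta\kappa\mu+m)\|_\Sigma=o_P(\sigma)$ and $\|\wls\|_\Sigma=O_P(\sigma)$.
\item $\displaystyle\wls=\sum_i\Big(\frac{1-as_i}{g_i^2d_i^2}+\frac{\beta_i}{g_i}\Big)\bar x_i$ for a vector $\beta$ with $\|\beta\|=O_P(\sigma/\sqrt n)$.
\item $\tau\|\wls\|^2=\kappa(1-\theta a_*)(1+o_P(1))$.
\end{enumerate}
\end{lemm}

\begin{proof}
The algebra is a form of the low-rank update used by \citet{WT}, \citet{CGB} and HVZ. Define
\[
k=f^\top A^{-1}f,\quad\tilde k=f^\top A^{-1}\tilde f,\quad h=\mu^\top V^+f,\quad\tilde h=\mu^\top V^+\tilde f,\quad q=\|P\mu\|^2,\quad\Gamma=kq+(1+h)^2 .
\]
Given $V$, each of $f^\top\Omega f$, $f^\top\Omega\tilde f$ and $\tilde f^\top\Omega\tilde f$ has second moment at most $2\kappa^2\|\Omega\|_F^2$. Also $\sum_ig_i^{-2}|d_i^{-2}-n^{-1}|$ has conditional mean $o_P(1)$. So Lemma~\ref{lem:equiv} and the law of large numbers give
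\[
k=\kappa+o_P(1),\quad\tilde f^\top A^{-1}\tilde f=\kappa+o_P(1),\quad\tilde k=\theta\kappa+o_P(1),\quad|h|+|\tilde h|=O_P(\sqrt{B/n}).
\]
Since $B\le S$, it follows that $\Gamma=(1+\kappa S)(1+o_P(1))$. On $\mathcal E\cap\{\Gamma>0\}$ set
\[
a=\frac{\tilde kq+(1+h)\tilde h}\Gamma,\qquad b=\frac{\tilde k(1+h)-k\tilde h}\Gamma,\qquad\alpha=A^{-1}(\tilde f-af)-b(V^+)^\top\mu .
\]
Then $a(1+h)=\tilde h+bq$ and $b(1+h)=\tilde k-ak$. The second equation says that $f^\top\alpha=b$. Hence
\begin{equation}\label{eq:ls}
w:=\sum_i\alpha_ix_i/g_i=b\mu+V^\top\alpha=V^+(\tilde f-af)+bP\mu .
\end{equation}
The first equation says that $\ip w\mu=a$. Since $Vw=\tilde f-af$, we get $\ip w{x_i}=\tilde y_i$ for all $i$. As $w$ lies in the span of the data, $w=\wls$.

(i) We have $\tilde kq/\Gamma=a_*(1+o_P(1))$, $h\tilde h/\Gamma=O_P(a_*/n)$ and $\tilde h/\Gamma=O_P(\sigma/\sqrt n)$.

(ii) Note that $\mu^\top H^{-1}m=O_P(\sqrt{B/n})$. Since $\theta-a_*=\theta/(1+\kappa S)$, Lemma~\ref{lem:equiv}(d) gives
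\[
\tilde h-\theta h=\mu^\top V^+f_*-(\theta-a_*)h=\mu^\top H^{-1}m+o_P\big(1+\sqrt{B/n}\big).
\]
Therefore
\[
b=\frac{\kappa(\theta-\mu^\top H^{-1}m)+o_P(1+\sqrt{B/n})}{1+\kappa S}.
\]
By \eqref{eq:basic}, $\sqrt B\,(1+\sqrt{B/n})/(1+S)\le2\sigma$. In particular $|b|\sqrt B=O_P(\sigma)$. Insert Lemma~\ref{lem:equiv}(b),(c) and $a-a_*=o_P(1)$ into \eqref{eq:ls}. Up to an error $o_P(\sigma)$ in $\|\cdot\|_\Sigma$, the vector $\wls$ equals
\[
H^{-1}m+\frac{\kappa(\theta-\mu^\top H^{-1}m)}{1+\kappa S}\,H^{-1}\mu .
\]
Both terms are $O_P(\sigma)$ in $\|\cdot\|_\Sigma$. By the Sherman--Morrison formula their sum is $J(\theta\kappa\mu+m)$.

(iii) Take $\beta_i=\tilde y_i\big(\Omega\tilde f-a\Omega f-b(V^+)^\top\mu\big)_i$, and use Lemma~\ref{lem:equiv}(a),(d) and $|b|\sqrt B=O_P(\sigma)$.

(iv) We have $\|\wls\|^2=\tilde f^\top\alpha=\tilde f^\top A^{-1}\tilde f-a\tilde k-b\tilde h=\kappa(1-\theta a_*)+o_P(1)$. This suffices if $\eta>0$, because $1-\theta a_*\ge1-\theta^2$. If $\eta=0$, then $\tilde f^\top\alpha=b=k/\Gamma$ and $1-\theta a_*=1/(1+\kappa S)$.
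\end{proof}

\subsection{Proof of Theorem~\ref{thm:exp}}\label{sec:pexp}

By assumption, $0\le a_*\le1-2c_0$ for a constant $c_0>0$. In particular $4c_0^2\le\ell\le1$, and $|a|\le1-c_0$ w.h.p.

\emph{Step 1: an inequality for $\Delta=\hat w-\wls$.} The vector $\hat w$ is the projection of the origin onto a convex set that contains $\wls$. Hence $\ip{\hat w}\Delta\le0$, that is, $\|\Delta\|^2+\ip\wls\Delta\le0$. Also $\ip\Delta{\bar x_i}=\nu_i\ge0$. By Lemma~\ref{lem:ls}(iii) and Lemma~\ref{lem:slack}, w.h.p.
\begin{equation}\label{eq:cmp}
\|\Delta\|^2+c_0\sum_i\frac{\nu_i}{g_i^2d_i^2}\le\Lambda:=\|\beta\|\Big(\sum_i\frac{\nu_i^2}{g_i^2}\Big)^{1/2},\qquad\Lambda\le O_P(\sigma)\,\phi(\hat w)^{1/2}.
\end{equation}
Let $c,C$ be as in Lemma~\ref{lem:lower}(i). Either $\|\Delta\|_*\le C\|\Delta\|$, or $\nu_i\ge\|\Delta\|_*/4$ for at least $cn$ indices. By Lemma~\ref{lem:equiv}(a) and the law of large numbers, there is $C'$ such that w.h.p.\ at most $cn/2$ indices have $g_i^2d_i^2>C'n$. In the second case the sum on the left of \eqref{eq:cmp} is therefore at least $c\|\Delta\|_*/(8C')$. In both cases
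\begin{equation}\label{eq:cmp2}
\|\Delta\|_*\le C\big(\sqrt\Lambda+\Lambda\big).
\end{equation}

\emph{Step 2: a first bound.} Since $\kappa\ge1$, we have $\phi(w)\le\E[g^{-2}\ip wx^2]\le\kappa\|w\|_*^2$. Moreover $\|\wls\|_*=O_P(1)$ and $\sigma\to0$. So \eqref{eq:cmp} and \eqref{eq:cmp2} give $\|\Delta\|_*\le o_P(1)(1+\|\Delta\|_*)$. Hence $\|\Delta\|_*=o_P(1)$. It follows that $\Lambda=o_P(1)$, that $\|\hat w\|_\Sigma=o_P(1)$, and that $|\hat a|\le1-c_0$ w.h.p.

\emph{Step 3: the sharp bound.} If $|\ip w\mu|\le1-c_0$, then
\[
\phi(w)\le\E\big[\ip w{v_1}^2\,\1\{g_1|\ip w{v_1}|>c_0\}\big].
\]
The event in the indicator has probability at most $\|w\|_\Sigma^2/c_0^2$. By Lemma~\ref{lem:ui}(i), the right side is $o(\|w\|_\Sigma^2)$ as $\|w\|_\Sigma\to0$, uniformly in $w$ and $n$. Step 2 and Lemma~\ref{lem:ls}(ii) now give
\[
\phi(\hat w)^{1/2}\le o_P(1)\|\hat w\|_\Sigma\le o_P(1)\big(\sigma+\|\Delta\|_*\big).
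\]
Thus $\Lambda\le o_P(1)(\sigma+\|\Delta\|_*)^2$. Since $\Lambda\le\sqrt\Lambda$ w.h.p., \eqref{eq:cmp2} gives $\|\Delta\|_*\le o_P(1)(\sigma+\|\Delta\|_*)$. We conclude that
\begin{equation}\label{eq:close}
\|\hat w-\wls\|_*=o_P(\sigma).
\end{equation}
With Lemma~\ref{lem:ls}(i), this proves the formula for $\hat a$.

\emph{Step 4: Gaussian coupling.} Write $m=(\|f_*\|/n)WY$ with $Y=\Xi^\top f_*/\|f_*\|$. Since $\E g^{-2}<\infty$, we have $\|f_*\|^2/n=\kappa\ell+o_P(1)$ and $\|f_*\|_\infty/\|f_*\|=o_P(1)$. Given $f_*$, the entries of $Y$ are independent standardized linear forms. Couple each $Y_j$ optimally with a standard normal variable $\gamma_j$, independently over $j$. The differences $Y_j-\gamma_j$ are then conditionally independent and centered. By Lemma~\ref{lem:ui}(iii),
\[
\E\big[\|JW(Y-\gamma)\|_\Sigma^2\mid f_*\big]=o_P(1)\,\Tr(\tilde Q^2),\qquad\text{where }\tilde Q=\Sigma^{1/2}J\Sigma^{1/2}.
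\]
We have $0\preceq\tilde Q\preceq Q$, and $Q-\tilde Q$ has rank at most one. By interlacing,
\begin{equation}\label{eq:inter}
nD-\|Q\|^2\le\Tr(\tilde Q^2)\le nD .
\end{equation}
Hence $\|Jm-\sqrt{\kappa\ell/n}\,JW\gamma\|_\Sigma=o_P(\sqrt D)$. Together with Lemma~\ref{lem:ls}(ii) and \eqref{eq:close}, this proves \eqref{eq:exp}.

\emph{Step 5: the norm.} We have $\theta\kappa J\mu=(a_*/S)H^{-1}\mu$, $\ell=1-\theta^2+(\theta-a_*)^2$ and $\theta-a_*=a_*/(\kappa S)$. These identities give
\begin{equation}\label{eq:second}
a_*^2\zeta_*^2=\frac{a_*^2B}{S^2}+\kappa\ell D\asymp\sigma^2,\qquad
\E\|w_*\|_\Sigma^2=\frac{a_*^2B}{S^2}+\frac{\kappa\ell}n\Tr(\tilde Q^2).
\end{equation}
The Gaussian Poincar\'e inequality gives $\operatorname{Var}\|w_*\|_\Sigma\le\kappa\ell\|Q\|^2/n$. With \eqref{eq:inter} we obtain $\|w_*\|_\Sigma=a_*\zeta_*+O_P(\|Q\|/\sqrt n)$, and \eqref{eq:norms} follows.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

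(i) Since $\eta>0$, we have $\sigma\le C\zeta_*\to0$, so Theorem~\ref{thm:exp} applies. As $\sigma\asymp a_*\zeta_*=o(a_*)$, it gives $\hat a=a_*(1+o_P(1))$. By \eqref{eq:basic}, $\|Q\|/\sqrt n\le\sigma$. If $\|Q\|^2=o(\Tr Q^2)$, then $\|Q\|/\sqrt n=o(\sigma)$. The claims now follow from \eqref{eq:norms} and \eqref{eq:risk}.

(ii) It suffices to show that $\P(\hat\zeta\le\eps_n)\to0$ for every positive sequence $\eps_n\to0$. Let $p_0=\operatorname{rank}\Sigma$. Passing to subsequences, we may assume that one of three cases holds.

\emph{Case 1: $\sigma\to0$.} Then $a_*=O(\sigma)$, so $S\to0$ and $\hat a=O_P(\sigma)$. Since $J\succeq H^{-1}/(1+\kappa S)$, \eqref{eq:second} gives $\E\|w_*\|_\Sigma^2\ge c\sigma^2$. By \citet{CW}, a nonzero nonnegative polynomial $F$ of degree at most two in a Gaussian vector satisfies $\P(F\le\eps\,\E F)\le C\sqrt\eps$, with a universal $C$. Applying this to $\|w_*\|_\Sigma^2$ and using \eqref{eq:exp}, we get $\sigma/\|\hat w\|_\Sigma=O_P(1)$. Hence $1/\hat\zeta=O_P(1)$.

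For the other two cases put $\df(t)=\Tr(\Sigma(\Sigma+tI)^+)$, so that $\df(0)=p_0$. We have $K/n\to\eta\kappa$ in probability, and $\bar z$ lies in the range of $\Sigma$. So \eqref{eq:flip} and the Cauchy--Schwarz inequality give, for any deterministic $t=t_n\ge0$ and on the event of separability,
\begin{equation}\label{eq:aup}
(\hat a)_+^2\le O_P\big(\df(t)/n\big)\big(\|\hat w\|_\Sigma^2+t\|\hat w\|^2\big).
\end{equation}

\emph{Case 2: $p_0=O(n)$.} Take $t=0$ in \eqref{eq:aup}.

\emph{Case 3: $\sigma\ge c$ and $p_0/n\to\infty$.} Let $\tau_t$ and $\sigma_t$ be the parameters of the flattened model. Since $\Tr\Sigma_t=t\df(t)$ and $\|\Sigma_t\|\le t$, \eqref{eq:tau} gives
\begin{equation}\label{eq:flat}
\tau_t\ge t\big(\df(t)/n-1\big),\qquad\sigma_t^2\le2n/\df(t).
\end{equation}
We use two values of $t$.

First choose $b_n\to\infty$ with $b_n<p_0/n$ and $b_n\eps_n^2\to0$, and let $t$ solve $\df(t)=b_nn$. By \eqref{eq:flat}, Lemma~\ref{lem:ls} applies to the flattened model. Its part (iv) and Lemma~\ref{lem:flat} give $t\|\hat w\|^2\le t\|\hat w_t\|^2=O_P(1/b_n)$. On the event $\{\hat\zeta\le\eps_n\}$, \eqref{eq:aup} now reads $\hat a^2\le O_P(b_n\eps_n^2)\,\hat a^2+O_P(1)$. So $\hat a=O_P(1)$ on this event, and
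\begin{equation}\label{eq:small}
\|\hat w\|_\Sigma\,\1\{\hat\zeta\le\eps_n\}=O_P(\eps_n).
\end{equation}

Next choose $\delta_n\to0$ with $\eps_n+\sqrt{n/p_0}+n^{-1/2}=o(\delta_n)$. The map $t\mapsto\sigma_t$ is continuous and tends to $\sigma\ge c$ as $t\to\infty$. By \eqref{eq:flat}, its upper limit as $t\to0$ is at most $\sqrt{2n/p_0}$. So for large $n$ there is $t$ with $\sigma_t=\delta_n$. Apply \eqref{eq:norms} to this flattened model, where the last term is $O_P(n^{-1/2})$. By Lemma~\ref{lem:flat}, w.h.p.
\[
\|\hat w\|_\Sigma\ge\|\hat w_t\|_{\Sigma_t}\ge c\,\delta_n .
\]
Comparing this with \eqref{eq:small} shows that $\P(\hat\zeta\le\eps_n)\to0$.

(iii) Sufficiency is (i). If \eqref{eq:crit} fails, then (ii) applies along a subsequence. By \eqref{eq:risk}, it remains to show that for each $t$ the probability $\P(g|\ip u\xi|>t)$ is bounded below, uniformly over dimensions and unit vectors $u$.

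If $g$ is unbounded, this follows from \eqref{eq:sb} applied to $\xi$. Otherwise $\xi_1$ is unbounded, and we may ignore $g$ because $\P(g\ge1)>0$. By Lemma~\ref{lem:ui}(iii), there is $\eps=\eps(t)>0$ such that the bound holds whenever $\|u\|_\infty\le\eps$. If instead $|u_j|>\eps$ for some $j$, Chebyshev's inequality for the other coordinates gives
\[
\P\big(|\ip u\xi|>t\big)\ge\tfrac34\,\P\big(|\xi_1|>(t+2)/\eps\big)>0 .
\]
This completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:bound}}

Suppose that no constant $C$ works. Then there is a sequence of models with $n\to\infty$ and $n\|\Sigma\|/\Tr\Sigma\to0$ along which the conclusion fails with probability greater than $\delta$. By \eqref{eq:tau},
\[
\sigma^2\le2\|\Sigma\|/\tau\to0,\qquad\kappa/\tau\sim n\rho,\qquad\kappa S\sim n\rho\|\mu\|^2 .
\]
The data are separable w.h.p.\ by Lemma~\ref{lem:ls}, so the asserted bound must eventually be less than $1$. Its last term then gives $\|\Sigma\|/\tau=O(S^2)$. Hence $\sigma=O(\min\{S,1\})=O(a_*)$.

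We claim that $\hat a\ge a_*(1-o_P(1))$. If $\eta>0$ or $S=O(1)$, this follows from \eqref{eq:norms}. After passing to a subsequence, the remaining case is $\eta=0$ and $S\to\infty$. Averaging the constraints and using Lemma~\ref{lem:ls}(iv), we then get
\[
1-\hat a\le\|\hat w\|\,\Big\|\frac1n\sum_iy_iz_i\Big\|\le\|\wls\|\,O_P(\sqrt\tau)=o_P(1).
\]
This proves the claim.

By the claim and Lemma~\ref{lem:ls}(iv), $\|\hat w\|^2/\hat a^2$ is at most $1+o_P(1)$ times
\[
\frac{\kappa(1-\theta a_*)}{\tau a_*^2}
=\frac\kappa{\tau\theta^2}\Big(1-\theta^2+\frac{2-\theta^2}{\kappa S}+\frac1{\kappa^2S^2}\Big)
\le\frac{4+o(1)}{\theta^2}\Big(\eta n\rho+\frac1{\|\mu\|^2}+\frac1{n\rho\|\mu\|^4}\Big).
\]
By \eqref{eq:risk}, the conclusion of the theorem holds w.h.p., a contradiction.\qed

\subsection{Proofs of Corollary~\ref{cor:iso} and Proposition~\ref{prop:mom}}

\begin{proof}[Proof of Corollary~\ref{cor:iso}]
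(i) The case $\lambda=\infty$ follows from Theorem~\ref{thm:bound}. Let $\lambda<\infty$. We have $H=(p/n)I$, $D=n/p$, $S^2/D\to\lambda$ and $B=DS$. So $S\to0$, $\ell\to1$ and $\sigma^2\sim D$. Theorem~\ref{thm:exp} gives
\[
\big\|\hat w/\sqrt{\kappa D}-\gamma/\sqrt p\big\|=o_P(1),\qquad\hat a/\sqrt{\kappa D}=\theta\sqrt{\kappa\lambda}+o_P(1).
\]
In particular $\|\hat w\|_\infty/\|\hat w\|=o_P(1)$. Apply Lemma~\ref{lem:ui}(iii) to the test point and use \eqref{eq:risk}.

(ii) By (i) and a subsequence argument, it remains to rule out benign overfitting when $p=O(n)$. Given the labels and the $g_i$, the entries of $\sqrt K\bar z$ are standardized linear forms. So $\|\bar z\|=O_P(1)$. A union bound and Lemma~\ref{lem:ui}(i) give $\|\bar z\|_\infty=o_P(1)$. Choose $\eps_n\to0$ with $\|\bar z\|_\infty=o_P(\eps_n)$.

Split $w=\hat w/\|\hat w\|$ as $w'+w''$, where $w'$ keeps the entries of size at most $\eps_n$. Then $\|w''\|_1\le1/\eps_n$, and \eqref{eq:flip} gives
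\[
\ip w\mu\le O_P(1)\|w'\|+o_P(1).
\]
Suppose that overfitting is benign. By \eqref{eq:risk} and \eqref{eq:sb} for $z$, we must have $\ip w\mu\ge1/2$ w.h.p. So for large $n$, with probability at least $1/2$, both $\|w'\|\ge c$ and $\ip w\mu\le C$ hold. For such $w$ and a test point, consider the events
\[
\{|\ip{w'}\xi|>C+2\},\qquad\{|\ip{w''}\xi|\le2\},\qquad\{g\ge1\}.
\]
They are independent and their probabilities are bounded below, the first by Lemma~\ref{lem:ui}(iii). By \eqref{eq:risk}, $\Risk(\hat w)-\eta$ is then bounded below, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mom}]
(a) The function $\psi(t)=-\log\E e^{-t^2\xi_1^2}$ increases in $|t|$. By Fatou's lemma, $\psi(t)/t^2\to\infty$ as $t\to0$. Normalize $w\ne0$ by $\|w\|_1=\sqrt p$, and let $T=\sum_jw_j^2\xi_j^2$.

Suppose that $\|w\|_\infty\le p^{1/4}$, and fix $\eps>0$. Either at least $p^{1/4}/2$ entries exceed $\eps$ in size, or the other entries have $\ell_1$ norm at least $\sqrt p/2$ and so Euclidean norm at least $1/2$. Hence
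\[
-\log\E e^{-T}=\sum_j\psi(w_j)\ge\min\Big\{\tfrac12p^{1/4}\psi(\eps),\ \inf_{0<t\le\eps}\frac{\psi(t)}{4t^2}\Big\}.
\]
So $T\to\infty$ in probability as $p\to\infty$, uniformly over such $w$. If $\|w\|_\infty>p^{1/4}$, then $T\ge\sqrt p\,\xi_j^2$ for some $j$.

Thus there is $b_p\to\infty$, with $b_p\le\sqrt p$, such that $\P(T>4b_p^2)\ge\P(\xi_1\ne0)/2$ for all normalized $w$ and all large $p$. Given the $|\xi_j|$, the Paley--Zygmund inequality shows that $\ip w\xi^2\ge T/4$ with probability at least $3/16$. Take $\mu=b_p(1,\dots,1)^\top/\sqrt p$ and $n=\lceil p/b_p\rceil$. Then $n\to\infty$, $p/n\to\infty$ and $n\|\mu\|^4/p\to\infty$. Since $\ip w\mu\le b_p$, \eqref{eq:risk} keeps $\inf_w\Risk(w)$ away from $\eta$.

(b) Now $K/n\to\infty$ in probability. Choose $p$ with $p/n\to\infty$ and $p/K=o_P(1)$. By \eqref{eq:flip}, for any choice of $\mu$, every separating unit vector has $\ip w\mu\le\|\bar z\|=o_P(1)$. The bound \eqref{eq:sb} for $z$ does not use $\kappa$. Together with \eqref{eq:risk}, it keeps the error away from $\eta$.
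\end{proof}

\section{Detailed comparison with previous work}\label{app:cmp}

\textbf{Recovering the results of HVZ.} In their notation, Theorem~3.5 of HVZ assumes
\[
\|\check Z\check Z^\top-I_n\|\le\eps,\quad\|\check Z\mu\|\le\alpha_2\|\mu\|,\quad|N-n\rho|\le\beta n\rho,\quad|\hat\theta N-\theta n\rho|\le\gamma n\rho,
\]
with $\eps,\beta,\gamma\le\min\{\eta,\theta\}/8\le1/24$. These imply $\hat\theta\ge0.84\,\theta$ and $\hat\eta N\le\frac98\eta n\rho$. Both alternatives in their condition $(N_C)$ give $\alpha_2\le\theta\|\mu\|\sqrt{n\rho}/17$ and $\alpha_2^2\le\theta/17$. So \eqref{eq:detcond} holds, and Theorem~\ref{thm:det} yields their bound. Their further hypothesis $\eps\max_i\|z_i\|\sqrt{n\rho}\le\eta/2$ is not used.

The hypotheses of their Theorems~3.3 and~3.7 imply $\Tr\Sigma\gtrsim n^{3/2}\|\Sigma\|_F$. For fixed $\eta$ and $\delta$ and large $n$, those results therefore follow from Theorem~\ref{thm:bound}.

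\smallskip
\textbf{Least squares and its relation to the margin.} \citet{TCFB} found that the least squares interpolator learns a direction of the form $(\Sigma+\tau I)^{-1}\mu$, and that the variance term of regression governs the noisy strong-signal regime. Their upper bound has the same structure as \eqref{eq:zeta}. They expect it to be tight under label noise but do not prove this. By \eqref{eq:close}, Theorem~\ref{thm:exp} holds for $\wls$ as well, which gives its exact asymptotics under the conditions of Theorem~\ref{thm:main}(i).

Exact equality of $\hat w$ and $\wls$ is studied by \citet{HMX}. \citet{LM} prove approximate equality when the Gram matrix of the data is close to a multiple of the identity. This excludes strong signals, spikes and widely varying norms, all of which \eqref{eq:close} allows.

\smallskip
\textbf{Other settings.} \citet{Shamir} and \citet{ZKSSS} relate the maximum margin classifier to the squared hinge loss, for a signal block of fixed dimension and for Gaussian features, respectively. \citet{MRSS} prove universality for this classifier in the proportional regime. \citet{BLR} give a lower bound on the excess risk of all linear interpolators in Gaussian mixtures. In regression, \citet{BS} apply the central limit theorem along flat dual vectors, an idea that also appears in Step~4 of Section~\ref{sec:pexp}.

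\end{document}
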